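# A Short Proof of Joint Support Recovery by Thresholding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thresholding estimates the common support of the signals in a sensor network by adding up correlations and keeping the largest totals. Golbabaee and Vandergheynst showed that, for Bernoulli sensing matrices, its failure probability decays exponentially in the total number of measurements. We derive their theorem from one exact expectation, the bound $\cosh u\le e^{u^2/2}$ and the Cauchy–Schwarz inequality. The exponent is unchanged, and the prefactor improves from $N$ to $\sqrt{S(N-S)}$, where $N$ is the signal length and $S$ the sparsity. The same method proves their Gaussian theorem, with smaller constants and with noise allowed, without any estimate on Gaussian chaos.

**Keywords:** Distributed compressed sensing, Joint sparsity, Thresholding, Exponential moments, Cauchy–Schwarz inequality.

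## 1. INTRODUCTION

Baron et al. [1] showed that a one-step correlation decoder finds a common sparse support as the number of sensors tends to infinity. Golbabaee and Vandergheynst [2, Theorem 4.1] then gave an explicit bound for networks of any size. Their proof rewrites each centered statistic as a series in a new family of independent signs, applies a tail inequality for Rademacher series, separates the statistics at half the gap between their means, and takes a union bound. We know of no simpler proof in the literature. The earlier single-sensor analyses of Rauhut, Schnass and Vandergheynst [3] and of Fletcher, Rangan and Goyal [4] also proceed through tail estimates at separating levels.

Here we bound the failure event in a single step, by the geometric mean of two exponential sums whose expectations can be computed directly. The devices involved are classical. Bounding an error indicator by a square root, or another fractional power, is the idea behind the bounds of Bhattacharyya (see [5]) and Gallager [6]. The estimate on $\cosh$ is the one that underlies Hoeffding's inequality for random signs [7]. Our contribution is to combine them into a shorter, self-contained proof of both recovery theorems of [2].

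## 2. SIGNAL MODEL

We use the model of [2]. The signals $x(1),\dots,x(K)\in\mathbb R^N$ are nonnegative and have a common support $\Lambda$ of size $S$, with $1\le S<N$. Sensor $k$ reports

$$y(k)=\Phi(k)x(k)+z(k)\in\mathbb R^M. \tag{1}$$

The entries of all the matrices $\Phi(k)$ are independent. They are uniform on $\{\pm1/\sqrt M\}$ in the *Bernoulli* ensemble and $\mathcal N(0,1/M)$ in the *Gaussian* ensemble. As in the analysis of [2], the signals and the perturbations $z(k)$ are fixed. If they are random and independent of the matrices, our bounds hold conditionally on them.

Let $\Theta$ be the $S\times K$ matrix of nonzero coefficients, and let $Z$ have columns $z(k)$. Put

$$\mu_i=\sum_k x_i(k),\qquad t=\min_{i\in\Lambda}\mu_i>0,\qquad \sigma^2=\|\Theta\|_F^2+\|Z\|_F^2 .$$

The signal-to-noise ratio and the dynamic range of [2] are

$$\mathrm{SNR}=\frac{\|\Theta\|_F^2}{\|Z\|_F^2},\qquad R=\frac{t}{\sqrt{K/S}\,\|\Theta\|_F},\qquad\text{so that}\qquad \frac{t^2}{\sigma^2}=\frac{R^2\,\mathrm{SNR}}{1+\mathrm{SNR}}\,\frac KS. \tag{2}$$

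When $Z=0$, the ratio $\mathrm{SNR}/(1+\mathrm{SNR})$ is read as $1$.

## 3. THE JOINT DECODING ALGORITHM

**Thresholding**

1. Form the statistics $f=\sum_k\Phi^*(k)y(k)\in\mathbb R^N$.
2. Let $\hat\Lambda$ index the $S$ largest entries of $f$, with ties broken arbitrarily.
3. Estimate each signal by least squares on the columns in $\hat\Lambda$.

We write $P_f=P(\hat\Lambda\ne\Lambda)$. A failure requires $f_j\ge f_i$ for some $i\in\Lambda$ and $j\notin\Lambda$.

## 4. MAIN RESULTS AND ANALYSIS

**THEOREM 4.1.** *For the Bernoulli ensemble,*

$$P_f\le\sqrt{S(N-S)}\,\exp\left(-\frac{R^2\,\mathrm{SNR}}{8(1+\mathrm{SNR})}\,\frac{MK}{S}\right). \tag{3}$$

The main theorem of [2] is (3) with the prefactor $N$. It follows because $\sqrt{S(N-S)}\le N/2$.

**Corollary 1.** For the Bernoulli ensemble, $P_f<\delta$ whenever

$$MK>\frac{8(1+\mathrm{SNR})}{R^2\,\mathrm{SNR}}\,S\log\frac{\sqrt{S(N-S)}}{\delta}.$$

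The proof rests on an inequality that holds for any joint law of the statistics.

**LEMMA 4.2.** *For $\lambda>0$, let $A=\sum_{i\in\Lambda}e^{-\lambda f_i}$ and $B=\sum_{j\notin\Lambda}e^{\lambda f_j}$. Then $P_f\le\sqrt{\mathbb EA\;\mathbb EB}$.*

*Proof.* On failure, one of the terms $e^{\lambda(f_j-f_i)}$ of $AB$ is at least $1$. Hence $P_f\le\mathbb E\sqrt{AB}\le\sqrt{\mathbb EA\;\mathbb EB}$ by Cauchy–Schwarz. ∎

*Proof of Theorem 4.1.* By (1), $Mf_i$ is a sum of $MK$ independent terms, one for each measurement $(k,m)$:

$$\xi=b_i\big(\langle b,x\rangle+\zeta\big), \tag{4}$$

where $b$ is row $m$ of $\sqrt M\,\Phi(k)$, $x=x(k)$ and $\zeta=\sqrt M\,z_m(k)$.

1. *One measurement.* Let $s\in\mathbb R$ and average $e^{s\xi}$ over the signs, leaving $b_i$ for last. Each $b_n$ with $n\neq i$ contributes the factor $\cosh(sb_ix_n)=\cosh(sx_n)$. Since $b_i^2=1$ and $\cosh u\le e^{u^2/2}$,

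$$\mathbb Ee^{s\xi}=e^{sx_i}\cosh(s\zeta)\prod_{n\ne i}\cosh(sx_n)\le e^{sx_i+s^2(\|x\|^2+\zeta^2)/2}. \tag{5}$$

2. *All measurements.* Multiplying over $(k,m)$ gives $\mathbb Ee^{sMf_i}\le e^{M(s\mu_i+s^2\sigma^2/2)}$ for every real $s$. Now $\mu_i\ge t$ on $\Lambda$ and $\mu_j=0$ off $\Lambda$, so Lemma 4.2 with $\lambda=sM>0$ yields

$$P_f\le\sqrt{S(N-S)}\;e^{M(s^2\sigma^2-st)/2}. \tag{6}$$

At $s=t/(2\sigma^2)$ the exponent is $-Mt^2/(8\sigma^2)$. By (2), this is (3). ∎

For Gaussian matrices, only the one-measurement computation has to be redone. Let $L=\max_k\|x(k)\|$, and let $R'=t\sqrt S/(KL)$ be the second dynamic range of [2].

**THEOREM 4.3.** *For the Gaussian ensemble,*

$$P_f\le\sqrt{S(N-S)}\,\exp\left(-\frac{MK}{S}\,\frac{1}{16(1+\mathrm{SNR}^{-1})R^{-2}+4R'^{-1}/\sqrt S}\right). \tag{7}$$

Taking $Z=0$ recovers [2, Theorem 4.3]. The proof given there has the constants $32e/\sqrt{6\pi}\approx20.0$ and $4\sqrt2\,e\approx15.4$ in place of $16$ and $4$.

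**Corollary 2.** For the Gaussian ensemble, $P_f<\delta$ whenever

$$MK>\left(\frac{16(1+\mathrm{SNR}^{-1})\,S}{R^2}+\frac{4\sqrt S}{R'}\right)\log\frac{\sqrt{S(N-S)}}{\delta}.$$

We integrate one Gaussian variable at a time, as is standard for products of Gaussians (see, for instance, [8]). For a standard normal $g$, completing the square gives

$$\mathbb E\exp\Big(\tfrac{1-D}{2}\,g^2+\beta g\Big)=D^{-1/2}e^{\beta^2/(2D)}\qquad(D>0,\ \beta\in\mathbb R). \tag{8}$$

*Proof of Theorem 4.3.* The decomposition (4) still holds, with $b$ now a standard Gaussian vector.

1. *One measurement.* Let $0<s<1/L$, and put $u=sx_i\ge0$ and $v=s^2\|x\|^2$. Then $u^2\le v\le sL<1$, and

$$D:=(1+u)^2-v\ge(1+u)^2(1-v)\ge 1-v>0.$$

Apply (8) to each $b_n$ with $n\ne i$, where there is no quadratic term, and then to $b_i$:

$$\mathbb Ee^{-s\xi}=\mathbb E\exp\Big(\big(\tfrac{v-u^2}{2}-u\big)b_i^2-s\zeta b_i\Big)=D^{-1/2}e^{s^2\zeta^2/(2D)}.$$

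Since $\log(1+u)\ge u-u^2/2$ and $-\log(1-v)\le v/(1-v)$,

$$\log\mathbb Ee^{-s\xi}\le-u+\frac{u^2}{2}+\frac{v+s^2\zeta^2}{2(1-v)}\le-sx_i+\frac{s^2(\|x\|^2+\zeta^2)}{1-sL}. \tag{9}$$

2. *All measurements.* Summing (9) over $(k,m)$ gives, for every index $i$,

$$\log\mathbb Ee^{-sMf_i}\le M\Big(-s\mu_i+\frac{s^2\sigma^2}{1-sL}\Big).$$

For $j\notin\Lambda$, negating column $j$ of every matrix leaves each $y(k)$ unchanged and negates $f_j$. Thus $\mathbb Ee^{sMf_j}=\mathbb Ee^{-sMf_j}$, and Lemma 4.2 yields

$$P_f\le\sqrt{S(N-S)}\,\exp\left(M\Big(\frac{s^2\sigma^2}{1-sL}-\frac{st}{2}\Big)\right).$$

Choose $s=t/(4\sigma^2+tL)<1/L$. Then $s^2\sigma^2/(1-sL)=st/4$, so the exponent is $-Mt^2/(16\sigma^2+4tL)$. By (2) and the definition of $R'$, this is (7). ∎

## 5. DISCUSSION

The Bernoulli proof in [2] is already short once its tail inequality is granted, so we state what has been saved. As written, that proof ends with the prefactor $2N$, and one-sided tails would bring it to the stated $N$. In either form it has four parts:

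- showing that the $MKN$ signs $b_i$ and $b_ib_n$, taken over all measurements, are mutually independent;
- invoking the Rademacher tail inequality;
- reducing failure to deviations beyond half the gap;
- taking a union bound over those deviations.

Line (5) replaces the first two parts. It involves only the original matrix entries, and it is no longer than the first step in the usual proof of the tail inequality. The two-line Lemma 4.2 replaces the last two parts. No statistic is centered, no separating level is chosen and no tail probability is estimated. The saving is larger in the Gaussian case, where [2] relies, through [3], on moment bounds for Gaussian chaos, Stirling's formula and Bernstein's inequality. All three give way to the integral (8).

The smaller prefactor has a simple explanation. Markov's inequality at a separating level $\tau$ gives $P_f\le e^{\lambda\tau}\mathbb EA+e^{-\lambda\tau}\mathbb EB$, and the minimum over $\tau$ is $2\sqrt{\mathbb EA\;\mathbb EB}$. Moving the level off center to balance the two kinds of error is familiar in variable selection [9]. Lemma 4.2 achieves this balance without an optimization, and it saves the factor $2$. For fixed $S$ and $\delta$ and $N\to\infty$, Corollary 1 asks for asymptotically half as many measurements as its counterpart in [2].

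Finally, the proof of Theorem 4.1 uses positivity only through $t>0$. Individual coefficients may therefore be negative, provided that each row of $\Theta$ has a positive sum. Arbitrary signs call for a different statistic, such as the $p$-thresholding considered in [2], which we have not analyzed.
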